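# Bipartite Graph Representation Learning with an Unknown Base Measure at Every Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric models of a bipartite graph let the edge labels follow an exponential family whose natural parameter is the proximity of two learned embeddings. Existing guarantees need one base measure shared by all edges. We give every vertex its own unknown base measure and ask how many edges per vertex are needed to learn the encoders. For labels spread over $q$ values, the answer is of order $\sqrt q$. Above this degree, on every graph of bounded degree, a conditional likelihood recovers neural encoders with $d$ inputs from $m$ edges at the rate $\sqrt{d\log m/m}$. This holds although the nuisance parameters outnumber the observations by a factor of order $\sqrt q$. Below a constant multiple of $\sqrt q$, there are regular graphs on which every honest confidence set is the whole parameter space. Between degrees $\sqrt q$ and $q$, the information in a random graph is entirely global: the base measures cannot be cancelled without rearranging a constant fraction of all labels. The main tool is a general criterion. A conditional likelihood separates nondegenerate alternatives at an exponential rate exactly when the conditioning leaves a linear amount of entropy.

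## 1 Introduction

Ratings, grades and reviews are labels on the edges of a bipartite graph. A common way to model them is to encode the features of the two endpoints as low-dimensional vectors and let the inner product of these vectors govern the label. The encoders are the object of interest, because they extend to vertices that have not been seen. The remaining details of the label distribution are a nuisance.

Na et al. (2020) made this separation precise. Their labels follow an exponential family with an unknown base measure, and their natural parameter is the inner product of two one-layer networks. Conditioning on the unordered values of two labels cancels the base measure. They showed that the resulting pairwise loss is strongly convex near the truth once the sample size is nearly linear in the dimension.

The cancellation needs all edges to share the base measure. In practice one user gives only extreme scores, another prefers round numbers, and one film divides its audience while another does not. We therefore attach an arbitrary base measure to every vertex. With $q$ possible labels, this adds $q-1$ parameters per vertex, so one might expect that each vertex needs about $q$ edges. We show that about $\sqrt q$ edges are necessary and sufficient.

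There are three results.

1. **An entropy criterion (Theorem 4, Proposition 5).** Condition on any statistic of the labels. If the conditional law has min-entropy linear in the number $m$ of edges, then the conditional likelihood has curvature of order $m$ in every nondegenerate direction. Linear entropy is also necessary.
2. **Recovery at degree $\sqrt q$ (Theorem 7, Corollary 9).** For nearly uniform labels and large $q$, an average degree above $e\sqrt q$ gives the parametric rate, up to a logarithm. The graph needs no expansion, randomness or short cycles, and the base measures may depend on the features. The guarantee is global.
3. **Matching lower bounds (Theorems 10 and 11).** Honest inference can fail completely at degree $\sqrt{q/3}$. On a random graph the conditional likelihood is constant up to degree $\sqrt{6q}$, which is within ten percent of our upper bound. Up to degree $q$, no small set of edges can cancel the base measures.

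The last fact is the main obstacle. Conditional likelihoods are usually analyzed through many small, nearly independent swaps of labels, and here there are none. We use several independent copies of the conditional law instead. Their sum is sufficient for the natural parameter, so conditioning on it leaves one of only $e^{O(m)}$ fixed distributions. For each of these we prove a curvature bound whose failure probability is small enough for a union bound.

Our results are statistical. We give no efficient algorithm, and our constants are not practical for large $q$.

**Notations.** For vectors indexed by edges, $\Theta\cdot y=\sum_e\Theta_ey_e$. A function $\Theta(x,z)$ is identified with the vector of its values on the edges. We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. For laws on a finite set, $H_\infty(\mu)=-\log\max_y\mu(y)$ and $\mathrm{Aff}(\mu,\mu')=\sum_y\sqrt{\mu(y)\mu'(y)}$. A fair sign is uniform on $\{-1,1\}$.

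**Structure of the paper.** Section 2 gives the model and reviews earlier work. Section 3 defines the estimator, and Section 4 contains the guarantees and lower bounds. Section 5 concludes. The longer proofs are in Section 6, and two elementary lemmas are in the appendix.

## 2 Preliminaries and related work

### 2.1 Problem formulation

Let $G=(U,V,E)$ be a simple bipartite graph with $m$ edges. Its average degrees are $\bar D_U=m/|U|$ and $\bar D_V=m/|V|$. The vertices carry features $x_u\in\mathbb R^{d_1}$ and $z_v\in\mathbb R^{d_2}$, collectively denoted by $X$. Labels take values in a set $\mathcal Y\subset\mathbb R$ of size $q\ge2$. Given $X$, they are independent, with

$$
P(y_{uv}=a\mid X)\ \propto\ f_u(a)\,g_v(a)\,\exp\big(a\,\Theta^\star(x_u,z_v)\big),\qquad a\in\mathcal Y. \tag{1}
$$

The positive functions $f_u,g_v$ are unknown and may depend on $G$ and $X$. The target is the proximity function $\Theta^\star$. Our leading example is that of Na et al. (2020):

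$$
\Theta_w(x,z)=\langle\phi_1(\mathbf U^Tx),\phi_2(\mathbf V^Tz)\rangle,\qquad w=(\mathbf U,\mathbf V)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}. \tag{2}
$$

Let $S(y)$ list, for each vertex, the multiset of labels on its edges. Our positive results hold in the larger model

$$
P(y\mid X)\ \propto\ h(S(y))\,\exp(\Theta^\star\cdot y), \tag{3}
$$

where $h\ge0$ is arbitrary and may also depend on $G$ and $X$. This model allows dependent labels, such as a grader who must meet a quota.

A confidence set $\mathcal C(X,y)$ is *honest* at level $1-\alpha>0$ if, given $X$, it contains the true proximity function with probability at least $1-\alpha$ for every value of the nuisance.

### 2.2 Applications and related work

Model (1) describes raters and items with their own uses of a scale. It is also closed under selective reporting. If a label $a$ is recorded with probability $c_{uv}\pi_u(a)\pi_v(a)$, then the recorded labels again have the form (1).

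The encoders (2) were analyzed under squared loss by Zhong et al. (2018). The rank-order decomposition used by Na et al. (2020) comes from Kalbfleisch (1978), Liang and Qin (2000) and Ning et al. (2017). A nuisance that grows with the sample is the problem of Neyman and Scott (1948). The classical theory of conditional likelihood (Andersen, 1970) treats it when the data split into independent strata, which fails when both sides of a graph carry parameters.

For $q=2$, model (1) is the logit model with two-way fixed effects. Charbonneau (2017) and Graham (2017) remove the effects using four-cycles. Fernández-Val and Weidner (2016) and Wu et al. (2026) estimate them, with many observations per vertex. Closest to our setting are Bonhomme and Dano (2023) and Dano et al. (2025). They describe nuisance-free moment conditions and identifying configurations for binary labels on general networks, without convergence rates. We know of no earlier guarantee for (1) with degrees much smaller than $q$.

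The level sets of $S$ are sets of three-way tables with fixed two-way margins, as in Diaconis and Sturmfels (1998). Whether $S(y)$ determines $y$ is a planted matching question. In the two-way analogue studied by Ding et al. (2021), alternating cycles decide the answer, whereas here they do not.

Several of our tools are borrowed.

- Bounding the size of a typical level set by counting is the planting argument of Achlioptas and Coja-Oghlan (2008).
- Passing from affinities to rates is standard (Wong and Shen, 1995), as is our likelihood-ratio confidence set (see Wasserman et al., 2020).
- Our decomposition of the conditional law is in the spirit of Eldan (2020).
- Lemma 3 uses the sequential sampling of Rosenblatt (1952) and was motivated by the moment–entropy inequalities of Lutwak et al. (2004).
- The lower bounds use the reasoning of Bahadur and Savage (1956), the boundary geometry of log-linear models (Fienberg and Rinaldo, 2012), and first moments as in Gallager (1963).

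## 3 Methodology

We apply the rank-order decomposition at all vertices simultaneously. Under (3), the law of $y$ given $S(y)=S$ is $\mu_{\Theta^\star,S}$, where

$$
\mu_{\Theta,S}(y)=\frac{e^{\Theta\cdot y}}{\sum_{y':\,S(y')=S}e^{\Theta\cdot y'}} .
$$

This law does not involve the nuisance. Our loss is its negative logarithm,

$$
\mathcal L(\Theta)=\log\sum_{y':\,S(y')=S(y)}\exp\big(\Theta\cdot(y'-y)\big). \tag{4}
$$

We call any $y'\ne y$ in this sum a *trade*. Each term of the loss of Na et al. (2020) has the same form, with the exchange of two labels as the only alternative.

### 3.1 Estimator and Confidence Set

Let $\mathcal F$ be a class of proximity functions containing $\Theta^\star$, and let $\mathcal N\subset\mathcal F$ be a fixed finite net. The estimator minimizes $\mathcal L$ over $\mathcal F$. It belongs to

$$
\mathcal C=\Big\{\Theta\in\mathcal F:\ \mathcal L(\Theta)\le\min_{\Theta'\in\mathcal N}\mathcal L(\Theta')+\log(|\mathcal N|/\alpha)\Big\}. \tag{5}
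$$

For each $\Theta'$ we have $\mathbb E[e^{\mathcal L(\Theta^\star)-\mathcal L(\Theta')}\mid X,S]=1$. Markov's inequality and a union bound show that $\mathcal C$ is honest in model (3), with no further assumption.

### 3.2 Identifiability

Adding $a(x)+b(z)$ to $\Theta^\star$ only changes the base measures. Hence the data depend on an error $\Delta=\Theta-\Theta^\star$ through its double difference

$$
\square\Delta=\Delta(x,z)-\Delta(x,z')-\Delta(x',z)+\Delta(x',z'),
$$

where $x,x',z,z'$ are independent features. We measure the error by a truncated quantile,

$$
\varrho_\eta(\Delta)=\max\{t\in[0,1]:\ P(|\square\Delta|<t)\le\eta\}.
$$

For the encoders (2) with sigmoid or tanh activations, $\square\Theta_w$ is unchanged if the same signed permutation is applied to the columns of $\mathbf U$ and $\mathbf V$. Let $\mathrm{dist}(w,w^\star)$ be the Frobenius distance minimized over these symmetries. Lemma 8 shows that $\varrho_\eta$ controls it.

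## 4 Theoretical analysis

We first show that entropy forces curvature. We then find the degree at which entropy appears and deduce the rate. Finally we show that this degree cannot be lowered by more than a constant factor.

### 4.1 Assumptions

**Assumption 1.** The graph is fixed and has maximum degree at most $D$. The features are independent, and identically distributed within each side. All proximity functions are bounded and measurable.

**Assumption 2.** The labels follow (3), and $\max_yP(y\mid X)\le p^m$ almost surely.

In model (1), Assumption 2 holds if no label has probability above $p$ on any edge. If $f_u$ and $g_v$ take values in $[1/B,B]$ and $|a\Theta^\star|\le\beta$, we may take $p=K/q$ with $K=B^4e^{2\beta}$.

In that model we may also pass to any subgraph chosen from $G$ alone. This covers uniformly sampled edges: deleting the vertices of very large degree changes the average degree arbitrarily little.

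### 4.2 From Entropy to Curvature

The following lemma concerns one fixed distribution. The important point is that $A$ can be arbitrarily large.

**Lemma 3.** *Suppose Assumption 1 holds, and let $\epsilon_1,A>0$. There are $\kappa_1,\eta>0$, depending only on $(\mathcal Y,D,\epsilon_1,A)$, with the following property. Let $\delta\in(\mathcal Y-\mathcal Y)^E$ have a fixed law $\nu$ with $\mathbb E_\nu\delta=0$ and $H(\delta)\ge\epsilon_1m$. Then for every bounded measurable $\Delta$,*

$$
P_X\Big(\log\mathbb E_\nu\, e^{\Delta\cdot\delta/2}<\kappa_1m\,\varrho_\eta(\Delta)^2\Big)\le e^{-Am}.
$$

The conditional law $\mu_{\Theta^\star,S}$ depends on $X$, so the lemma does not apply to it directly. The next theorem removes this dependence. It holds for any statistic $S$ of the labels that is fixed before the features are drawn.

**Theorem 4 (Entropy implies curvature).** *Suppose Assumption 1 holds, and let $\epsilon,A>0$. There are $\kappa,\eta>0$, depending only on $(\mathcal Y,D,\epsilon,A)$, such that the following holds for each bounded measurable $\Delta$. With probability at least $1-e^{-Am}$ over $X$, simultaneously for all values $S$ and all $\Theta\in\mathbb R^E$,*

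$$
H_\infty(\mu_{\Theta,S})\ge\epsilon m
\quad\Longrightarrow\quad
\mathrm{Aff}(\mu_{\Theta,S},\mu_{\Theta+\Delta,S})\le\exp\big(-\kappa m\,\varrho_\eta(\Delta)^2\big).
$$

*Proof.* Choose an integer $k\ge2$ with

$$
q\log(k+1)+\log2\le k\epsilon/8,\qquad \log q\le k\epsilon/16 .
$$

Consider tuples $(y^1,\dots,y^k)$ of labelings that have a common value of $S$. The *profile* of a tuple lists the multiset $\{y^1_e,\dots,y^k_e\}$ for each edge $e$. A *cell* is the set of tuples with a given $S$ and a given profile. There are at most $(k+1)^{qm}$ profiles and at most $q^m(k+1)^{qm}$ cells. The cells do not depend on $X$.

Call a cell *large* if it has at least $e^{k\epsilon m/8}$ elements. The uniform law on any cell is exchangeable, so $\delta=y^1-y^2$ has mean zero under it. On a large cell, the chain rule and exchangeability give

$$
k\epsilon m/8\le H(y^1,\dots,y^k)\le m\log q+(k-1)H(y^2\mid y^1).
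$$

Thus $H(\delta)\ge H(y^2\mid y^1)\ge\epsilon m/16$. Apply Lemma 3 with $\epsilon_1=\epsilon/16$ and with $A+\log q+q\log(k+1)$ in place of $A$. Write $\varrho=\varrho_\eta(\Delta)$. By a union bound, with probability at least $1-e^{-Am}$,

$$
\log\mathbb E_{\rm cell}\,e^{\Delta\cdot\delta/2}\ge\kappa_1m\varrho^2\quad\text{for every large cell.} \tag{6}
$$

On the other cells the left side is nonnegative, by Jensen's inequality.

Now fix $S$ and $\Theta$ with $H_\infty(\mu_{\Theta,S})\ge\epsilon m$, and let $\mathrm{Aff}$ be the affinity in question. Set $\kappa=\min(\epsilon,\kappa_1)/4$. Since $\varrho\le1$, we may assume $\mathrm{Aff}>e^{-\epsilon m/4}$. The midpoint law then satisfies

$$
\bar\mu:=\mu_{\Theta+\Delta/2,S}=\frac{\sqrt{\mu_{\Theta,S}\,\mu_{\Theta+\Delta,S}}}{\mathrm{Aff}}\le e^{-\epsilon m/4}.
$$

The mass that $\bar\mu^{\otimes k}$ gives to a tuple depends only on $y^1+\dots+y^k$. So $\bar\mu^{\otimes k}$ is a mixture of uniform laws on cells. The cells that are not large have total mass at most

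$$
(k+1)^{qm}\,e^{k\epsilon m/8}\,e^{-k\epsilon m/4}\le\tfrac12 .
$$

Comparing normalizing constants gives $\mathrm{Aff}^{-2}=\mathbb E_{\bar\mu^{\otimes k}}e^{\Delta\cdot(y^1-y^2)/2}$. Jensen's inequality over the cells and (6) now yield $-2\log\mathrm{Aff}\ge\kappa_1m\varrho^2/2$. ∎

The entropy condition cannot be dropped.

**Proposition 5.** *For all $S$, $\Theta$ and $t\ge0$,*

$$
\mathrm{Aff}(\mu_{\Theta,S},\mu_{(1+t)\Theta,S})\ \ge\ \sum_y\min\{\mu_{\Theta,S}(y),\mu_{(1+t)\Theta,S}(y)\}\ \ge\ e^{-H_\infty(\mu_{\Theta,S})}.
$$

*Proof.* Let $y^\circ$ be a mode of $\mu_{\Theta,S}$. Then $1/\mu_{(1+t)\Theta,S}(y^\circ)=\sum_ye^{(1+t)\Theta\cdot(y-y^\circ)}$ is nonincreasing in $t$. Keep only the term $y^\circ$ in the sum of minima. ∎

In model (3), $h$ may be the indicator of a single value of $S$, so every honest procedure must be valid conditionally on $S$. The middle expression above is the smallest possible sum of the two error probabilities of a conditional test. Without linear entropy, even the scale of $\Theta^\star$ cannot be tested with errors $e^{-\Omega(m)}$.

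### 4.3 Global Rate of Convergence

Define the decreasing function

$$
\Psi(t)=\log(1+q/t)+(q/t)\log(1+t/q)\ \le\ 1+\log(1+q/t).
$$

Our condition on the graph is that, for some $\epsilon>0$,

$$
\Psi(\bar D_U)+\Psi(\bar D_V)\le\log(1/p)-2\epsilon. \tag{7}
$$

Since $\Psi(t)\to0$, a large constant degree satisfies (7) for any $q$ and any $p<1$. If $p=K/q$ and $c>e\sqrt K$, then for large $q$ it is enough that

$$
\bar D_U,\ \bar D_V\ \ge\ c\sqrt q .
$$

**Lemma 6.** *Under Assumption 2 and (7), we have $H_\infty(\mu_{\Theta^\star,S(y)})\ge\epsilon m$ with probability at least $1-e^{-\epsilon m}$.*

*Proof.* A vertex of degree $t$ has at most $\binom{q+t}{t}\le e^{t\Psi(t)}$ possible multisets. The function $t\Psi(t)=(q+t)\log(q+t)-q\log q-t\log t$ is concave. By Jensen's inequality on each side and (7), $S$ takes at most $p^{-m}e^{-2\epsilon m}$ values. Given $X$, the values with probability below $p^me^{\epsilon m}$ therefore have total probability at most $e^{-\epsilon m}$. For every other value, $\mu_{\Theta^\star,S}(y)\le p^m/P(S\mid X)\le e^{-\epsilon m}$. ∎

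**Theorem 7 (Global quadratic growth).** *Suppose Assumptions 1 and 2 and condition (7) hold. There are $\kappa,\eta>0$, depending only on $(\mathcal Y,D,\epsilon)$, such that the following holds for every fixed set $\mathcal N$ of at most $e^m$ proximity functions. With probability at least $1-\alpha-e^{-\epsilon m}-e^{-m}$,*

$$
\mathcal L(\Theta)-\mathcal L(\Theta^\star)\ \ge\ 2\kappa m\,\varrho_\eta(\Theta-\Theta^\star)^2-2\log(|\mathcal N|/\alpha)
\qquad\text{for all }\Theta\in\mathcal N .
$$

*Proof.* Apply Theorem 4 with $A=2$ to each $\Delta=\Theta-\Theta^\star$, and apply Lemma 6. Outside an event of probability $e^{-m}+e^{-\epsilon m}$ determined by $(X,S)$, every $\Theta\in\mathcal N$ satisfies

$$
\mathbb E\big[e^{(\mathcal L(\Theta^\star)-\mathcal L(\Theta))/2}\mid X,S\big]=\mathrm{Aff}(\mu_{\Theta^\star,S},\mu_{\Theta,S})\le e^{-\kappa m\varrho_\eta(\Theta-\Theta^\star)^2}.
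$$

Markov's inequality and a union bound finish the proof. ∎

The depth of the encoders and the law of the features enter Theorem 7 only through $|\mathcal N|$ and $\varrho_\eta$. We now specialize to the smooth encoders of Na et al. (2020).

**Lemma 8.** *Let the features be standard Gaussian, and let each of $\phi_1,\phi_2$ in (2) be sigmoid or tanh. Let $\mathcal W=\{w:\|\mathbf U\|_F^2+\|\mathbf V\|_F^2\le R^2\}$. Suppose $w^\star\in\mathcal W$, and that the $r$-th singular values of $\mathbf U^\star$ and $\mathbf V^\star$ are at least $1$. For every $\eta>0$ there is $c=c(\eta,r,R)>0$ such that*

$$
\varrho_\eta(\Theta_w-\Theta_{w^\star})\ge c\,\mathrm{dist}(w,w^\star)\qquad\text{for all }w\in\mathcal W .
$$

**Corollary 9 (Recovery of the encoders).** *Suppose the conditions of Theorem 7 and Lemma 8 hold, with $\Theta^\star=\Theta_{w^\star}$, $m\ge2$ and $d=d_1+d_2$. Form (5) from a smallest $m^{-2}$-net of $\mathcal W$. With probability at least $1-\alpha-e^{-\epsilon m}-2e^{-m}$, every $w\in\mathcal W$ with $\Theta_w\in\mathcal C$ satisfies*

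$$
\mathrm{dist}(w,w^\star)^2\le C\,\frac{d\log m+\log(1/\alpha)}{m},
$$

*where $C$ depends only on $(\mathcal Y,D,\epsilon,r,R)$. In particular, this holds for every minimizer of $\mathcal L$ over $\mathcal W$.*

*Proof.* We have $\log|\mathcal N|\le rd\log(1+2Rm^2)$. If this bound exceeds $m$, the claim is trivial for large $C$. Otherwise $d\le m$, and with probability at least $1-e^{-m}$ every endpoint of an edge has a feature of norm at most $3\sqrt m$. Moreover,

$$
|\Theta_w-\Theta_{w'}|\le\sqrt r\,(\|x\|+\|z\|)\,\|w-w'\|_F,\qquad
|\mathcal L(\Theta)-\mathcal L(\Theta')|\le\mathrm{diam}(\mathcal Y)\sum_e|\Theta_e-\Theta'_e| .
$$

So rounding to the net changes $\mathcal L$ by at most a constant. Let $\Theta_w\in\mathcal C$, and let $w'$ be the net point nearest to $w$. Rounding both $w$ and $w^\star$ gives $\mathcal L(\Theta_{w'})\le\mathcal L(\Theta^\star)+\log(|\mathcal N|/\alpha)+C$. Apply Theorem 7 and Lemma 8 to $w'$, and then the triangle inequality. ∎

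The sample size is thus nearly linear in $d$, as it is with one shared base measure. Yet at degree $c\sqrt q$ each vertex sees at most a fraction $c/\sqrt q$ of the labels, and there are about $2m\sqrt q/c$ nuisance parameters.

### 4.4 Lower Bounds on the Degree

In this subsection the labels follow (1), and no label has probability above $p$ on any edge. The first bound applies to all honest procedures.

**Theorem 10 (No inference below the square root).** *Suppose $G$ has maximum degree at most $D\ge3$ and girth at least $\log_Dm$, and that $D^2p\le1/3$. Let $\mathcal F$ be any class of proximity functions. With probability at least*

$$
1-2D^5(3/4)^{\log_Dm-4},
$$

*every confidence set that is honest in model (1) is all of $\mathcal F$.*

Such graphs exist. Erdős and Sachs (1963) proved that for $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ on at most $4\sum_{t=1}^{g-2}(D-1)^t$ vertices. For large $g$, its bipartite double cover has at most $D^g$ edges.

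The second bound concerns uniformly sampled edges. Let $|U|=|V|=n$, and include each pair independently with probability $\bar D/n$. Let $G_g$ be obtained by deleting every edge that lies on a cycle shorter than $g$. The expected number of deleted edges is bounded as $n\to\infty$.

**Theorem 11 (Trades in a random graph).** *Fix $q,p,\bar D$ and $\gamma>0$. For all large $g$, and then all large $n$, the following hold with probability at least $1-\gamma$.*

*(a) If $\bar Dp<1$, every trade of $G_g$ changes at least $cn$ labels, where $c=c(\bar Dp)>0$.*

*(b) If $\bar D^2p\le6$ and $\bar D$ exceeds an absolute constant, then $G_g$ has no trade.*

When there is no trade, the loss (4) is identically zero. The point mass at $y$ then belongs to model (3) for every $\Theta$, so every confidence set honest in that model is trivial.

For $p=K/q$ and large $q$, the results combine as follows.

| Degree | Graphs | Conclusion |
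|---|---|---|
| at most $\sqrt{q/(3K)}$ | large girth | no honest inference in model (1) |
| at most $\sqrt{6q/K}$ | $G_g$ | no honest inference in model (3) |
| at least $c\sqrt q$, with $c>e\sqrt K$ | all of bounded degree | parametric rate, up to a logarithm, in both models |
| below $q/K$ | $G_g$ | no trade of sublinear size |

As $K\to1$, the threshold for conditional inference on a random graph lies between $2.44\sqrt q$ and $2.72\sqrt q$. The last two rows overlap on a wide range of degrees. There the encoders can be recovered, but every conditional pseudo-likelihood built from pairs, cycles or other small subgraphs of $G_g$ is constant.

## 5 Conclusion

The encoders of a bipartite graph can be learned at a nearly parametric rate when every vertex has an arbitrary base measure. The required degree is the square root of the number of labels. The underlying criterion, that conditioning must leave linear entropy, applies to any conditioning statistic and does not need independent strata.

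Several questions remain open.

- The sum in (4) has exponentially many terms. Theorem 11(a) shows that Markov chains making small trades cannot sample it below degree $q/K$, and we do not know an efficient method there.
- Our $\eta$ is exponentially small in a power of $q$. The theorems give the rate in $m$ and $d$, but not a useful constant.
- Lemma 8 uses analyticity and does not cover ReLU encoders.
- Theorem 10 concerns honest inference over all base measures. It does not exclude point estimation under a known bound on them.

## 6 Technical Proofs

### 6.1 Proof of Lemma 3

Write $\varrho=\varrho_\eta(\Delta)$, with $\eta$ chosen in Step 3. We sample $\delta$ and the features block by block, in opposite orders, and then correlate the two samplers slightly.

**Step 1: separated edges that carry entropy.** Let $\partial e$ be the set of edges that meet $e$, including $e$ itself. Say that $e$ and $e'$ *conflict* if $\partial e\cap\partial e'\neq\emptyset$. Each edge conflicts with at most $2D^2$ edges. Put

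$$
c_1=\frac{\epsilon_1}{4D^2\log|\mathcal Y-\mathcal Y|},\qquad J=\lceil c_1m\rceil .
$$

We choose $e_1,\dots,e_J$ in turn. Given $e_1,\dots,e_{j-1}$, let $I$ be the set of edges that conflict with one of them. Then $|I|\le2D^2c_1m$, so $H(\delta_I)\le\epsilon_1m/2$. It follows that

$$
\sum_{e\notin I}H(\delta_e\mid\delta_I)\ge H(\delta\mid\delta_I)\ge\epsilon_1m/2 .
$$

Choose $e_j\notin I$ with $H(\delta_{e_j}\mid\delta_I)\ge\epsilon_1/2$.

The sets $B_j=\partial e_j$ are disjoint, and $I$ contains $B_1,\dots,B_{j-1}$. Hence $H(\delta_{e_j}\mid\delta_{B_1},\dots,\delta_{B_{j-1}})\ge\epsilon_1/2$. Let $M_j$ be the lower median of this conditional law. By Fano's inequality, $P(\delta_{e_j}\ne M_j)$ is bounded below. The alphabet is finite, so

$$
\mathbb E|\delta_{e_j}-M_j|\ge c_2
$$

for some $c_2\in(0,1]$ that depends only on $\mathcal Y$ and $\epsilon_1$.

**Step 2: sampling $\delta$ forwards.** For $j=1,\dots,J$, draw a fresh fair sign $s'_j$. Then draw $\delta_{B_j}$ as in Lemma 12, applied to its conditional law given the earlier blocks and to the function $\delta_{e_j}$. Finally draw the remaining coordinates from their conditional law.

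The result has law $\nu$, and $\delta_{B_j}$ involves no signs other than $s'_1,\dots,s'_j$. Define the deterministic vector

$$
\theta_j=\mathbb E[s'_j\,\delta_{B_j}]\in\mathbb R^{B_j}.
$$

By Lemma 12 and Step 1, its coordinate $\theta_{j,e_j}$ is at least $c_2$.

**Step 3: sampling the features backwards.** Set $\kappa_1=c_1(c_2/64)^2$, and suppose that the event in the lemma has probability greater than $e^{-Am}$. For $e_j=uv$, let $X_j=(x_u,z_v)$. By Fubini's theorem we can fix all other features so that the event still has probability greater than $e^{-Am}$ under the product law $P_0$ of $(X_1,\dots,X_J)$. Let $Q$ be $P_0$ conditioned on this event. Then

$$
\mathrm{KL}(Q\|P_0)\le Am\le AJ/c_1,\qquad
\log\mathbb E_{Q\otimes\nu}\,e^{\Delta\cdot\delta/2}<\kappa_1m\varrho^2 . \tag{8}
$$

Since the $B_j$ are disjoint, $\Delta_{B_j}$ is now a function of $X_j$ alone, and $\Delta_e$ is a constant for $e\notin\bigcup_jB_j$. Put

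$$
W_j=\theta_j\cdot\Delta_{B_j}=\theta_{j,e_j}\,\Delta(x_u,z_v)+a_j(x_u)+b_j(z_v),
$$

where $a_j$ and $b_j$ collect the other edges at $u$ and at $v$.

Fix a real number $t$. If $|W_j-t|<c_2\varrho/4$ at all four corners of a rectangle $\{x,x'\}\times\{z,z'\}$, then $|\square\Delta|<\varrho$ there. Lemma 13 and the definition of $\varrho$ give

$$
P_0\big(|W_j-t|<c_2\varrho/4\big)\le\eta^{1/4}.
$$

Let $Q_j$ be the conditional law of $X_j$ given $X_{j+1},\dots,X_J$ under $Q$. Let $t_j$ be the lower median of $W_j$ under $Q_j$. Call $j$ *concentrated* if $Q_j(|W_j-t_j|<c_2\varrho/4)\ge1/2$. In that case the relative entropy of $Q_j$ with respect to the original law of $X_j$ is at least $\frac18\log(1/\eta)-\log2$.

Choose $\eta$ so that this number equals $2A/c_1$. By the chain rule and (8), the expected number of concentrated indices is at most $J/2$. Each other index contributes at least $c_2\varrho/8$ to the conditional mean of $|W_j-t_j|$. Therefore

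$$
\sum_j\mathbb E_Q|W_j-t_j|\ge Jc_2\varrho/16 .
$$

For $j=J,\dots,1$, draw a fresh fair sign $s_j$, and draw $X_j$ as in Lemma 12, applied to $Q_j$ and $W_j$. The result has law $Q$, and $X_j$ involves no signs other than $s_j,\dots,s_J$. Moreover,

$$
\sum_j\mathbb E[s_jW_j]\ge Jc_2\varrho/16. \tag{9}
$$

**Step 4: correlating the samplers.** Let the pairs $(s_j,s'_j)$ be independent across $j$, with fair marginals and $\mathbb E[s_js'_j]=\tau:=c_2\varrho/64$. Keep all other randomness independent. This gives a coupling $\Pi$ of $Q$ and $\nu$. By data processing,

$$
\mathrm{KL}(\Pi\,\|\,Q\otimes\nu)\le J\tau^2 .
$$

The only pair of signs on which both $X_j$ and $\delta_{B_j}$ depend is $(s_j,s'_j)$. Given this pair they are independent, and their conditional means are

$$
\mathbb E[\Delta_{B_j}]+s_j\,\mathbb E[s_j\Delta_{B_j}]\qquad\text{and}\qquad s'_j\theta_j .
$$

Here we used $\mathbb E\delta=0$. It follows that $\mathbb E_\Pi[\Delta_{B_j}\cdot\delta_{B_j}]=\tau\,\mathbb E[s_jW_j]$. The edges outside $\bigcup_jB_j$ contribute zero.

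The Donsker–Varadhan inequality and (9) give

$$
\log\mathbb E_{Q\otimes\nu}\,e^{\Delta\cdot\delta/2}
\ \ge\ \tfrac12\mathbb E_\Pi[\Delta\cdot\delta]-\mathrm{KL}(\Pi\|Q\otimes\nu)
\ \ge\ J\Big(\frac{\tau c_2\varrho}{32}-\tau^2\Big)
= J\Big(\frac{c_2\varrho}{64}\Big)^2 .
$$

This is at least $\kappa_1m\varrho^2$, which contradicts (8). ∎

### 6.2 Proof of Lemma 8

Replacing the sigmoid by $\frac12\tanh(\cdot/2)$ does not change $\square\Theta_w$. So we may take both activations to be odd and analytic, with nonzero Taylor coefficients in degrees one and three. The quantities in the lemma depend only on the Gram matrices of $(\mathbf U,\mathbf U^\star)$ and $(\mathbf V,\mathbf V^\star)$. So we may also take $d_1=d_2=2r$.

If the lemma fails, there are admissible $w_i,w_i^\star$ and numbers $t_i\to0$ such that

$$
P(|\square F_i|<t_i)>\eta,\qquad F_i=\frac{\Theta_{w_i}-\Theta_{w_i^\star}}{\mathrm{dist}(w_i,w_i^\star)} .
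$$

Apply a symmetry so that $\mathrm{dist}(w_i,w_i^\star)=\|w_i-w_i^\star\|_F$. Along a subsequence, $w_i\to w$, $w_i^\star\to w^\star$, and $(w_i-w_i^\star)/\|w_i-w_i^\star\|_F$ tends to a unit vector $(\dot{\mathbf U},\dot{\mathbf V})$. Then $F_i$ converges pointwise to an analytic function $F$.

The reverse Fatou lemma gives $P(\square F=0)\ge\eta$, so $\square F\equiv0$ by analyticity. Since $F$ vanishes when $x=0$ or $z=0$, we get $F\equiv0$. Write $\xi=\mathbf U^{\star T}x$, which ranges over $\mathbb R^r$.

**Case 1: $\mathrm{dist}(w,w^\star)>0$.** Then $\Theta_w\equiv\Theta_{w^\star}$. The terms of degree $(1,1)$ in $(x,z)$ give $\mathbf U\mathbf V^T=\mathbf U^\star\mathbf V^{\star T}$. Hence $\mathbf U=\mathbf U^\star\mathbf A$ and $\mathbf V=\mathbf V^\star\mathbf B$ with $\mathbf A\mathbf B^T=I$.

Let $a_k$ and $b_k$ be the columns of $\mathbf A$ and $\mathbf B$. The terms of degree $(3,1)$ give $\sum_k(a_k^T\xi)^3b_k=(\xi_1^3,\dots,\xi_r^3)^T$. Taking the inner product with $a_k$ yields

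$$
(a_k^T\xi)^3=\sum_j\mathbf A_{jk}\,\xi_j^3 .
$$

So $a_k$ has one nonzero entry, and that entry is $\pm1$. Thus $\mathbf A=\mathbf B$ is a signed permutation, a contradiction.

**Case 2: $w=w^\star$.** Then $F$ is the derivative of $\Theta_w$ at $w^\star$ along $(\dot{\mathbf U},\dot{\mathbf V})$. Degree $(1,1)$ gives $\dot{\mathbf U}=\mathbf U^\star\mathbf A$ and $\dot{\mathbf V}=-\mathbf V^\star\mathbf A^T$ for some $\mathbf A$. Degree $(3,1)$ gives, for every $k$,

$$
3\xi_k^2\,(a_k^T\xi)=\sum_j\mathbf A_{jk}\,\xi_j^3 .
$$

Hence $\mathbf A=0$, again a contradiction. ∎

### 6.3 Proof of Theorem 10

Call a nonempty set $F$ of edges *closed* if each $e\in F$ can be assigned a label $b(e)\ne y_e$ such that, at each endpoint of $e$, some edge of $F$ has label $b(e)$.

**Step 1: without a closed set, honest confidence sets are trivial.** By Gordan's theorem of the alternative, exactly one of the following holds.

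(i) There are functions $\psi_i:\mathcal Y\to\mathbb R$, one for each vertex $i$, with $\psi_u(y_{uv})+\psi_v(y_{uv})>\psi_u(a)+\psi_v(a)$ for all edges $uv$ and all $a\ne y_{uv}$.

(ii) There are weights $\omega_{e,a}\ge0$ for $a\ne y_e$, not all zero, such that at every vertex $i$,

$$
\sum_{e\ni i}\sum_{a\neq y_e}\omega_{e,a}(\mathbf 1_a-\mathbf 1_{y_e})=0\quad\text{in }\mathbb R^{\mathcal Y}.
$$

In case (ii), the edges with a positive weight form a closed set. Indeed, a positive contribution in coordinate $a$ must be cancelled by a weighted edge with label $a$.

So if there is no closed set, (i) holds. Take $f_u=e^{T\psi_u}$ and $g_v=e^{T\psi_v}$, and let $T\to\infty$. For every $\Theta\in\mathcal F$, the law (1) tends to the point mass at $y$. Honesty then forces $\Theta\in\mathcal C(X,y)$.

**Step 2: a closed set contains a tree with many equal labels.** Let $F$ be closed. Start at a vertex $i_1$ with edges $e_0,e_1\in F$ such that $y_{e_1}=b(e_0)$. Continue to choose edges of $F$ at $i_1$ with $y_{e_{j+1}}=b(e_j)$. Stop at the first $k\ge1$ for which $b(e_k)=y_{e_l}$ for some $l<k$. The edges $e_0,\dots,e_k$ have distinct labels, so they are distinct.

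For $1\le j\le k$, choose an edge $e'_j\in F$ with label $b(e_j)$ at the other endpoint of $e_j$. Then $e'_j\ne e_j$, and

$$
y_{e'_j}=y_{e_{j+1}}\quad(j<k),\qquad y_{e'_k}=y_{e_l}. \tag{10}
$$

Move along $e_k$ to its other endpoint $i_2$, and repeat with $(e_k,e'_k)$ in place of $(e_0,e_1)$.

Perform $t=\lceil\log_Dm\rceil-4$ rounds; the theorem is trivial if $t<1$. The construction maps a tree of diameter at most $t+3$ into $G$, injectively around each vertex. The girth exceeds this diameter, so all edges of the tree are distinct.

**Step 3: counting the trees.** There are at most $2mD$ ways to start. A round with a given $k$ has at most $D^{k-1}$ choices for $e_2,\dots,e_k$, at most $D^k$ choices for the $e'_j$, and $k$ choices for $l$. Each equation in (10) prescribes the label of an edge not examined before, and so has conditional probability at most $p$. Since $D^2p\le1/3$, each round contributes a factor of at most

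$$
\sum_{k\ge1}kD^{2k-1}p^k=\frac{Dp}{(1-D^2p)^2}\le\frac3{4D}.
$$

As $m\le D^{t+4}$, a closed set exists with probability at most $2mD\,(3/(4D))^t\le2D^5(3/4)^t$. ∎

### 6.4 Proof of Theorem 11

Consider a trade of $G_g$ that changes $k$ edges $e_1,\dots,e_k$ from labels $y_i$ to labels $y'_i\ne y_i$. At every vertex, match the labels gained with the labels lost. This gives permutations $\pi_1,\pi_2$ of $\{1,\dots,k\}$ without fixed points such that:

- $e_i$ and $e_{\pi_1(i)}$ share their endpoint in $U$;
- $e_i$ and $e_{\pi_2(i)}$ share their endpoint in $V$;
- $y'_i=y_{\pi_1(i)}=y_{\pi_2(i)}$.

The old labels are constant on each cycle of $\pi_2\pi_1^{-1}$. Such a cycle of length $\ell$ traces a closed nonbacktracking walk $e_j,e_{\pi_1^{-1}(j)},e_{\pi_2\pi_1^{-1}(j)},\dots$ of length $2\ell$. Hence $k\ge g$, and there are at most $2k/g$ such cycles.

Let $N_k=\sum_\pi n^{\mathrm{cyc}(\pi)}$, where $\pi$ ranges over permutations without fixed points and $\mathrm{cyc}(\pi)$ counts its cycles. Endpoints in $U$ are constant on the cycles of $\pi_1$, and endpoints in $V$ on those of $\pi_2$. Any $k$ given pairs are edges with given labels with probability at most $(\bar Dp/n)^k$. Each trade has $k!$ orderings. So the expected number of trades of size $k$ is at most

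$$
\frac{N_k^2}{k!}\,q^{2k/g}\Big(\frac{\bar Dp}n\Big)^k .
$$

For $0<s<1$, the exponential formula gives

$$
\frac{N_ks^k}{k!}\le\exp\Big(n\sum_{j\ge2}\frac{s^j}j\Big)\le\exp\Big(\frac{ns^2}{2(1-s)}\Big).
$$

Put $\tau=k/n$ and $s=\sqrt\tau/(1+\sqrt\tau)$, and use $k!\le e\sqrt k\,(k/e)^k$. The expected number is then at most

$$
e\sqrt k\,\big(\bar Dp\;q^{2/g}\,\Gamma(\tau)\big)^k,\qquad
\Gamma(\tau)=(1+\sqrt\tau)^2\exp\Big(-\frac{\sqrt\tau}{1+\sqrt\tau}\Big). \tag{11}
$$

**(a)** We have $\Gamma(\tau)\to1$ as $\tau\to0$. For small $c$ and large $g$, the base in (11) is therefore bounded away from $1$ for $k\le cn$. The sum over $g\le k\le cn$ is below $\gamma$ once $g$ is large.

**(b)** Write $k=x\bar Dn$. For $x\le1/10$, the base in (11) is at most $(6/\bar D)\,q^{2/g}\big(1+\sqrt{\bar D/10}\big)^2$. This is at most $0.7$ for large $\bar D$ and $g$, so these terms sum to less than $\gamma/2$ when $g$ is large.

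For $x>1/10$, restrict to the event $|E|\le\bar Dn+n^{2/3}$, which has probability $1-o(1)$. Then $x\le1+o(1)$. Given that $k$ specified pairs are edges, the Chernoff bound for the other pairs shows that this event has probability at most

$$
\exp\big(-\bar Dn\,[\,x+(1-x)\log(1-x)\,]+o(n)\big),
$$

uniformly in $x$, with $x$ replaced by $1$ if it exceeds $1$. Also $\bar Dp\,\Gamma(x\bar D)\le(6x/e)\big(1+O(\bar D^{-1/2})\big)$. Combining these with (11), the expected number of trades of size $k$ on this event is at most

$$
\exp\Big(\bar Dn\Big[\varphi(x)+O(\bar D^{-1/2})+\frac{2\log q}g\Big]+o(n)\Big),
\qquad \varphi(x)=x\log(6x)-2x-(1-x)\log(1-x).
$$

Since $\varphi'(x)=\log(6x(1-x))$, the maximum of $\varphi$ on $[1/10,1]$ is attained at $1/10$ or at $x_+=(1+1/\sqrt3)/2$. We have

$$
\varphi(1/10)<-0.15,\qquad \varphi(x_+)=-\log(1-x_+)-2x_+<-0.02 .
$$

For large $\bar D$ and $g$, these $O(n)$ terms are exponentially small in $n$. ∎

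## Appendix A. Complementary Lemmas

**Lemma 12.** *Let $\xi$ have law $P$, and let $t$ be a median of a bounded real function $W(\xi)$. There are laws $P^+$ and $P^-$ with average $P$ such that, if $s$ is a fair sign and $\xi\sim P^s$, then $\mathbb E[sW]=\mathbb E|W-t|$.*

*Proof.* Assign the mass on $\{W>t\}$ to $P^+/2$ and the mass on $\{W<t\}$ to $P^-/2$. Divide the mass on $\{W=t\}$ proportionally so that each part has total mass $1/2$. Then $s(W-t)=|W-t|$ and $\mathbb Es=0$. ∎

With the lower median, this construction is measurable in $P$, so it applies to conditional laws.

**Lemma 13.** *Let $x,x',z,z'$ be independent, with $x'$ distributed as $x$ and $z'$ as $z$. For any measurable set $B$,*

$$
P\big(\{x,x'\}\times\{z,z'\}\subset B\big)\ge P\big((x,z)\in B\big)^4 .
$$

*Proof.* Two applications of Jensen's inequality give

$$
\mathbb E_{x,x'}\big(\mathbb E_z\mathbf 1_B(x,z)\mathbf 1_B(x',z)\big)^2
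\ \ge\ \Big(\mathbb E_z\big(\mathbb E_x\mathbf 1_B(x,z)\big)^2\Big)^2
\ \ge\ P\big((x,z)\in B\big)^4. \qquad ∎
$$
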